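# Exact limits of plug-and-play load sharing and voltage regulation by anonymous controllers in DC microgrids with unactuated buses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which weighted voltage averages a DC microgrid can regulate, together with exact load sharing, using one distributed controller for all network sizes, topologies and actuation patterns. The controllers are continuously differentiable, time-invariant and anonymous. They may have any finite order, and they sense only bus voltages and converter states. The lines are resistive-inductive and all load slopes exceed a known $g\ge0$. We call a controller plug-and-play if every feasible steady state is attained, has no exponentially growing mode, and has its objectives restored to first order after load steps. For current sharing, such a controller exists if and only if a scalar sector inequality holds for every bus type. For sharing of positive power with zero voltage offset, it exists if and only if the regulated quantity is the rating-weighted geometric mean of the actuated voltages. Unactuated buses can therefore never enter an exactly regulated average. With equal current sharing and the plain average over all buses, the largest possible DC gain is $8g$. Whenever the conditions hold and a feasible steady state exists, explicit controllers converge to it globally. A 150-bus example exhibits the instability for a published passivity-based design.

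**Index Terms.** DC microgrids, distributed control, fundamental limitations, passivity, power sharing, voltage regulation.

## I. Introduction

The sources in a DC microgrid are expected to share the load in fixed proportions. Since this leaves one degree of freedom, only one aggregate of the bus voltages can be regulated. Microgrids also grow and are rewired, and their sources lose and regain the ability to act. It is therefore desirable to install one control law that needs no retuning.

Many buses carry only loads, and their voltages matter most to consumers. This raises a question that precedes any particular design: which voltage aggregates can a fixed distributed law regulate, and can they include the unactuated buses?

*Literature Review:* Current sharing with average voltage regulation is treated in [2]–[5]. The topology-independent designs in [4], [5] average the source voltages with weights equal to the source ratings. The power consensus algorithm in [6] conserves a weighted geometric mean of the source voltages on resistive networks, and leaves active voltage regulation open. Further sufficient conditions for scalable stability appear in [7], [8], where [8] adds leakage to meet its condition. These works do not ask whether their voltage weights are the only possible ones.

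Malan, Jané-Soneira, Strehle and Hohmann [1] include the unactuated buses in a nonlinearly weighted average. Their four-stage controller comes with a topology-independent passivity analysis, which requires strictly passive loads and leaky integrators. They trace the leak to the use of separable storage functions, and a ten-bus simulation remains stable without it. Whether a better analysis or a better controller can remove the leak from the guarantee is left open.

Several known limitations are related to ours. Converse passivity theorems [9] test a given system against all passive environments, a much larger class than the networks considered here. Loss of stability with growing size is known for high-order consensus [10]. The sign of a steady-state determinant is a classical obstruction to integral control [11]. It has recently been used to analyse an economic dispatch controller for DC microgrids with weakly communicating areas [12]. We combine this obstruction with the covering argument for anonymous networks due to Angluin [13]. To our knowledge, no necessary and sufficient condition for the existence of a plug-and-play sharing controller has been given.

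*Main Contribution:* We consider all local laws in the sense of Definition 3, a class that contains the controller of [1]. These laws use no identifiers, no global data, no line parameters and no measurements of line or load currents. Plug-and-play operation is formalised in Definition 4. A bus of type $t$ has a rating $a_t$, which is zero if it is unactuated, and a nondecreasing voltage weighting $h_t$. The permitted voltage offset per unit of supply is $\zeta\ge0$, and all load slopes exceed $g\ge0$. The contributions are as follows.

1. For current sharing, a plug-and-play law exists if and only if there is a $\lambda>0$ with
$$
\big(h_t'(v)-\lambda a_t\big)^2\le 4\lambda\zeta g\qquad\text{for all } t \text{ and } v. \tag{1}
$$
2. For sharing of positive power with $\zeta=0$, such a law exists if and only if $h_t(v)=\lambda a_t\ln(v/v_{\rm Ref})$ for some $\lambda>0$.
3. Both conditions remain necessary if the loads are affine, the communication graph equals the electrical graph, and no bus has more than three neighbours.
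4. Under either condition, an explicit law converges globally to the feasible steady state whenever one exists.
5. The tuning published in [1] is unstable on an explicit 150-bus network, with or without its leak.

Inequality (1) is what a separable storage function requires of one simple controller. Contribution 1 shows that no local law, however it is analysed, can do better.

*Paper Organisation:* Section II gives two auxiliary results and Section III states the problem. Section IV constructs the controllers. Section V derives necessary conditions, and Section VI combines both directions. Section VII presents the example and Section VIII concludes.

*Notation and Preliminaries:* The vector of ones is $\mathbf 1$, and a *sign vector* has entries $\pm1$. A steady state of $x$ is written $\hat x$, and $\tilde x=x-\hat x$. Graphs are finite, simple and undirected. The electrical graph $\mathcal G_{\rm P}$ has incidence matrix $E$. The communication graph $\mathcal G_{\rm C}$ has Laplacian $\mathcal L$ with unit weights.

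## II. Preliminaries

**Proposition 1** (Strong coupling). *Let $\Lambda$ be real, symmetric and positive semidefinite, with kernel spanned by $\xi$. Let the real matrices $M_\kappa$ tend to $M$ as $\kappa\to\infty$. If $\xi^TM\xi<0$, then $\det(M_\kappa+\kappa\Lambda)<0$ for all large $\kappa$.*

*Proof.* Use an orthonormal eigenbasis of $\Lambda$ that starts with $\xi/\|\xi\|$, and divide every row but the first by $\kappa$. The result tends to a triangular matrix. Its diagonal consists of $\xi^TM\xi/\|\xi\|^2$ and the positive eigenvalues of $\Lambda$. ∎

**Proposition 2** (Sector separation). *Let $\varepsilon\ge0$. Let $\mathcal S$ be a set of points $(b,w)\in\mathbb R^2$ containing a point with $b>0$ and a point with $w>0$. If $bw\ge-\varepsilon$ on the convex hull of $\mathcal S\cup-\mathcal S$, then there is a $\lambda>0$ with $(w-\lambda b)^2\le4\lambda\varepsilon$ on $\mathcal S$.*

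*Proof.* The set $\Omega=\{b<0<w,\ bw<-\varepsilon\}$ is open, convex and disjoint from the hull. Hence there is a nonzero functional $\mu_1w-\mu_2b$ whose supremum on the hull is at most its infimum on $\Omega$. This infimum is finite only if $\mu_1,\mu_2\ge0$, and it then equals $2\sqrt{\mu_1\mu_2\varepsilon}$. By the symmetry of the hull,
$$
|\mu_1w-\mu_2b|\le2\sqrt{\mu_1\mu_2\varepsilon}\quad\text{on }\mathcal S .
$$
The two given points exclude $\mu_1=0$ and $\mu_2=0$. Take $\lambda=\mu_2/\mu_1$. ∎

## III. Problem Description

### A. DC Network

We use the averaged circuit model of [1]. Each of the $N$ buses has a type $t_k$ from a fixed finite set. The type determines the rating $a_k\ge0$, the weighting $h_k$ and the converter parameters. A bus is *actuated* if $a_k>0$, and at least one type is actuated. The dynamics are
$$
\begin{aligned}
C_k\dot v_k&=i_k-I_{{\rm L},k}(v_k)-(Ei_{\rm t})_k,\\
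L_{kl}\,\dot i_{{\rm t},kl}&=-R_{kl}\,i_{{\rm t},kl}+(E^Tv)_{kl},\\
L_k\,\dot i_k&=v_{{\rm s},k}-v_k-R_ki_k\qquad(a_k>0),
\end{aligned}\tag{2}
$$
with $i_k=0$ at unactuated buses. The input is the converter voltage $v_{{\rm s},k}$. Line capacitances are included in $C=\operatorname{Diag}[C_k]$. Fix $g\ge0$.

**Assumption 1** (Admissible microgrids). The graphs $\mathcal G_{\rm P}$ and $\mathcal G_{\rm C}$ are connected and have the same vertices. At least one bus is actuated. All resistances, inductances and capacitances are positive. Each load $I_{{\rm L},k}$ is of class $C^1$ on $\mathbb R$, with $g_k:=\inf I_{{\rm L},k}'>g$.

As in [1], load currents may have either sign. The storage function $S_{\rm M}=\frac12\sum C_k\tilde v_k^2+\frac12\sum L_{kl}\tilde i_{{\rm t},kl}^2$ satisfies, about any steady state,
$$
\dot S_{\rm M}\le\tilde v^T\tilde i-\sum_kg_k\tilde v_k^2-\sum_{kl}R_{kl}\tilde i_{{\rm t},kl}^2. \tag{3}
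$$

### B. Local Control Laws

**Definition 3** (Local law). A local law gives each bus a finite-dimensional state $x_k$, which includes $i_k$ if the bus is actuated, with
$$
\dot x_k=f_{t_k}\big(x_k,v_k,\{(t_l,x_l,v_l)\}_{l\sim k}\big). \tag{4}
$$
The last argument is the unordered list of data from the neighbours in $\mathcal G_{\rm C}$. The functions $f_t$ are of class $C^1$ in their continuous arguments and are the same in every microgrid.

### C. Control Problem

**Objective 1** (Load sharing). In steady state there is a scalar $u$ such that, for all $k$, either

- $i_k=a_ku$ (*current sharing*), or
- $v_ki_k=a_ku$, with $v_k>0$ and $u>0$ (*power sharing*).

**Objective 2** (Voltage regulation). In steady state, for a given $\zeta\ge0$,
$$
\frac1N\sum_kh_k(v_k)+\zeta u=0. \tag{5}
$$

**Assumption 2** (Weightings). Each $h_t$ is nondecreasing and of class $C^1$, on $\mathbb R$ for current sharing and on $(0,\infty)$ for power sharing. Moreover, $h_t(v_{\rm Ref})=0$ for all $t$, and $h_t'(v_{\rm Ref})>0$ for some $t$.

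The case $\zeta=0$ is exact regulation. A leaky PI stage with DC gain $1/\zeta$, as in [1], gives $\zeta>0$.

A *target* is a steady state of (2) that meets both objectives. At a target, the objectives linearise to
$$
\tilde i=b\,\tilde u-D\tilde v,\qquad w^T\tilde v+\zeta N\tilde u=0, \tag{6}
$$
where $w_k=h_k'(\hat v_k)$ and $D=\operatorname{Diag}[d_k]$. For current sharing, $b_k=a_k$ and $d_k=0$. For power sharing, $b_k=a_k/\hat v_k$ and $d_k=a_k\hat u/\hat v_k^2$.

**Definition 4** (Plug-and-play). A closed-loop equilibrium is *regular* if its linearisation has the following properties.

- **(R1)** No eigenvalue has positive real part.
- **(R2)** After any step in the load currents, the response $(\tilde v,\tilde i)$ from rest converges, and its limit satisfies (6) for some $\tilde u$.

A local law is *plug-and-play* if, in every admissible microgrid, each target is attained by an equilibrium and every such equilibrium is regular.

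Regularity asks for no decay rate or region of attraction that is uniform in $N$. It also allows the conserved quantities of consensus algorithms.

**Remark 1** (Scope). Definition 3 excludes a unique leader, identifiers, knowledge of $N$ or of line parameters, and sensing of line or load currents. Definition 4 excludes laws that leave an unstable equilibrium in order to retune themselves, and laws whose corrective action vanishes to first order. We make no claim about such designs.

## IV. Control Structure

Both controllers use the proportional-integral consensus coupling of [14]. The constants $\gamma,k_P,k_I,R_{\rm d},C_{\rm d}$ are arbitrary positive numbers.

### A. Current Sharing

With $h(v)=(h_k(v_k))$ and $e_k=i_k-a_ky_k$, let
$$
\begin{aligned}
\dot y&=-\gamma\big(h(v)+\zeta y\big)-k_P\mathcal Ly+k_I\mathcal Lz,\qquad \dot z=-k_I\mathcal Ly,\\
v_{{\rm s},k}&=v_k+R_ki_k+L_ka_k\dot y_k-R_{\rm d}e_k .
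\end{aligned}\tag{7}
$$
Here $\dot y_k$ stands for the right-hand side of the first equation, so (7) is a local law.

**Proposition 5** (Global current sharing). *Let (1) hold. Then (7) is plug-and-play. In every admissible microgrid with a target, all solutions converge to an equilibrium attaining that target.*

*Proof.* Put $\hat y=\hat u\mathbf 1$. By (5), the equation $k_I\mathcal L\hat z=\gamma(h(\hat v)+\zeta\hat y)$ is solvable, uniquely up to multiples of $\mathbf 1$. These are all the equilibria attaining the target. Since $\mathbf 1^Tz$ is conserved, we choose $\hat z$ with $\mathbf 1^T\tilde z=0$.

At actuated buses $L_k\dot e_k=-R_{\rm d}e_k$, and elsewhere $e_k=0$. For $\beta>0$, consider
$$
S=S_{\rm M}+\frac{\|\tilde y\|^2+\|\tilde z\|^2}{2\lambda\gamma}+\frac\beta2\sum_{a_k>0}L_ke_k^2 .
$$
By the mean value theorem, $h_k(v_k)-h_k(\hat v_k)=\bar w_k\tilde v_k$, where $\bar w_k$ is a value of $h_k'$. Then (3) gives
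$$
\begin{aligned}
\dot S\le&-\sum_k\Big[g\tilde v_k^2+\frac{\bar w_k-\lambda a_k}{\lambda}\tilde v_k\tilde y_k+\frac\zeta\lambda\tilde y_k^2\Big]
-\sum_k\big[(g_k-g)\tilde v_k^2-\tilde v_ke_k+\beta R_{\rm d}e_k^2\big]\\
&-\sum_{kl}R_{kl}\tilde i_{{\rm t},kl}^2-\frac{k_P}{\lambda\gamma}\tilde y^T\mathcal L\tilde y .
\end{aligned}
$$
The first bracket is nonnegative by (1). The second is positive definite for large $\beta$. Hence all solutions are bounded.

On an invariant set with $\dot S=0$, the quantities $\tilde v$, $e$, $\tilde i_{\rm t}$ and $\mathcal L\tilde y$ vanish. The equation of an actuated bus gives $\tilde y_k=0$, so $\tilde y=0$. It follows that $\mathcal L\tilde z=0$ and $\tilde z=0$. LaSalle's principle yields global convergence.

The same calculation applies to the linearisation, which is therefore Hurwitz on $\mathbf 1^T\tilde z=0$. The remaining eigenvalue is zero, so (R1) holds. Load steps preserve $\mathbf 1^T\tilde z$, so the step responses converge. Their limits satisfy $e=0$ and $\tilde y=\tilde u\mathbf 1$. Summing the equations for $\tilde y$ completes (6). ∎

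### B. Power Sharing

Let $y_k=\exp\eta_k$, and give each actuated bus an internal voltage $\nu_k>0$. Let
$$
\begin{aligned}
\dot\eta_k&=-\gamma a_k\ln(\nu_k/v_{\rm Ref})-k_P(\mathcal Ly)_k+k_I(\mathcal Lz)_k,\qquad\dot z=-k_I\mathcal Ly,\\
C_{\rm d}\dot\nu_k&=a_ky_k/\nu_k-i_k,\qquad v_{{\rm s},k}=\nu_k+R_ki_k .
\end{aligned}\tag{8}
$$
Unactuated buses omit the logarithm and the second line.

**Proposition 6** (Global power sharing). *Let $\zeta=0$ and $h_t(v)=\lambda a_t\ln(v/v_{\rm Ref})$ with $\lambda>0$. Then (8) is plug-and-play for power sharing. In every admissible microgrid with a target, all solutions with $\nu_k(0)>0$ converge to an equilibrium attaining that target.*

*Proof.* The equilibria have $\hat\nu_k=\hat v_k$ and $\hat y=\hat u\mathbf 1$, and $\hat z$ is chosen as before. Consider
$$
S=S_{\rm M}+\frac12\sum_{a_k>0}\big(L_k\tilde i_k^2+C_{\rm d}\tilde\nu_k^2\big)+\frac1\gamma\sum_k\big(\tilde y_k-\hat u\tilde\eta_k\big)+\frac{\|\tilde z\|^2}{2\gamma}.
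$$
Since $\hat u>0$, this function is positive definite with bounded sublevel sets. With $\rho_k=\nu_k/\hat v_k$,
$$
\tilde\nu_k\Big(\frac{y_k}{\nu_k}-\frac{\hat u}{\hat v_k}\Big)-\tilde y_k\ln\rho_k
=-y_k\big(\rho_k^{-1}-1+\ln\rho_k\big)-\hat u\big(\rho_k-1-\ln\rho_k\big)=:-\Delta_k .
$$
We have $\Delta_k\ge0$, with equality only for $\rho_k=1$. This is the convexity inequality familiar from primal-dual dynamics [15]. The remaining cross terms cancel, so
$$
\dot S\le-\sum_kg_k\tilde v_k^2-\sum_{kl}R_{kl}\tilde i_{{\rm t},kl}^2-\frac{k_P}\gamma\tilde y^T\mathcal L\tilde y-\sum_{a_k>0}a_k\Delta_k .
$$
All states are thus bounded, and $y_k$ is bounded away from zero. Consequently $\dot\nu_k>0$ whenever $\nu_k$ is small, and each solution stays in a compact subset of the domain.

On an invariant set with $\dot S=0$, the quantities $\tilde v$, $\tilde i_{\rm t}$, $\tilde\nu$ and $\mathcal L\tilde y$ vanish. The bus equations give $\tilde i=0$. The equations for $\nu$ then give $\tilde y=0$, and those for $\eta$ give $\tilde z=0$. LaSalle's principle yields convergence.

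For the linearisation, use the quadratic part of $S$. The same inequality holds with $\Delta_k=\hat u\tilde\nu_k^2/\hat v_k^2$, and regularity follows as in Proposition 5. ∎

## V. Necessary Conditions

Consider an arbitrary local law and an equilibrium of an admissible microgrid with $n$ buses. Linearising (4) gives $\dot{\tilde x}=A\tilde x+B\tilde v$ and $\tilde i=H\tilde x$. The *controller admittance* is
$$
K(s)=-H(sI-A)^{-1}B .
$$
It is determined by the types, by $\mathcal G_{\rm C}$ and by $(\hat x,\hat v)$. It does not otherwise depend on the lines or loads. We first show that the objectives fix $K(s)$ near $s=0$, and then that stability of larger networks restricts $K(s)$ for $s>0$.

### A. Low-Frequency Admittance

**Proposition 7** (Low-frequency limit). *Let (R2) hold with $b\neq0$ and any real $(w,\zeta)\ne0$. As $s\downarrow0$:*

1. *if $\zeta\ne0$, then $K(s)\to D+bw^T/(\zeta n)$;*
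2. *if $\zeta=0$, then $K(s)=\chi(s)\,\big(bw^T+o(1)\big)$ for a real function $\chi$ with $|\chi(s)|\to\infty$.*

*Proof.* Let $Y_{\rm P}(s)$ be the nodal admittance of the capacitors, loads and lines. The transfer matrices from the load perturbation to $\tilde v$ and $\tilde i$ are
$$
V=-(Y_{\rm P}+K)^{-1},\qquad J=-KV=I+Y_{\rm P}V .
$$
By (R2) and the final value theorem, they have limits $V_0$ and $J_0$ as $s\downarrow0$. Since $J_0-Y_{\rm P}(0)V_0=I$, the stacked matrix $(V_0;J_0)$ has rank $n$. Its columns therefore form a basis of the $n$-dimensional space of pairs $(\tilde v,\tilde i)$ satisfying (6).

If $\zeta\ne0$, this space is the graph of $-D-bw^T/(\zeta n)$. Then $V_0$ is invertible, and $K=-JV^{-1}$ has the stated limit.

If $\zeta=0$, multiply $V$ and $J$ on the right by a constant invertible matrix so that the last column of $(V_0;J_0)$ is $(0;b)$. The other columns of $V_0$ span $w^\perp$. Hence $\operatorname{adj}V_0$ is zero except for its last row, which is a nonzero multiple of $w^T$. Thus $(\det V)K=-J\operatorname{adj}V$ tends to a nonzero multiple of $bw^T$, while $\det V\to0$. ∎

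### B. Ring Microgrids

Choose a set $\mathcal F$ of links of $\mathcal G_{\rm C}$ and orient them. The *ring* $\mathcal G_m$ has vertices $(k,c)$ with $c\in\mathbb Z_m$. A link $(k,l)\in\mathcal F$ joins $(k,c)$ to $(l,c+1)$. Every other link joins $(k,c)$ to $(l,c)$. We only use sets $\mathcal F$ for which all rings are connected, such as a single link on a cycle.

Give bus $(k,c)$ the type, capacitance, voltage and controller state of bus $k$. It sees the same neighbour data as bus $k$, so the right-hand side of (4) vanishes. Now choose any connected electrical graph and set the line currents by Ohm's law. Give each bus an affine load with slope $g'>g$, whose constant term balances the currents at that bus. This yields an equilibrium of an admissible microgrid, which we call a *ring equilibrium*. If the original equilibrium attains a target, so does every ring equilibrium.

For a sign vector $\sigma\in\mathbb R^n$, define a sign vector on $\mathcal G_{2m}$ by
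$$
\xi_{(k,c)}=\begin{cases}\ \ \,\sigma_k,&1\le c\le m,\\-\sigma_k,&m<c\le2m.\end{cases}\tag{9}
$$
A connected electrical graph is *adapted to* $\sigma$ if it is invariant under $c\mapsto c+m$ and each of the sets $\{\xi=1\}$ and $\{\xi=-1\}$ induces a connected subgraph. The complete graph is always adapted.

**Proposition 8** (Ring test). *Fix $\sigma$, and for each $m\ge2$ fix an adapted electrical graph on $\mathcal G_{2m}$. Suppose that the ring equilibria on these graphs satisfy (R1) for all line parameters and all $g'>g$. Then $K$ has no pole with positive real part, and*
$$
\sigma^T\big(sC+gI+K(s)\big)\sigma\ge0\qquad\text{for all }s>0. \tag{10}
$$

*Proof. Step 1: the controller has no unstable pole.* The linearised controller matrices of the ring are block circulant. The discrete Fourier transform in $c$ turns them into blocks $A(\varphi)$, $B(\varphi)$ and $H$, with $\varphi\in(\pi/m)\mathbb Z$. These blocks are trigonometric polynomials in $\varphi$ that do not depend on $m$. They satisfy $A(0)=A$ and $B(0)=B$.

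Divide the closed-loop characteristic polynomial by $(g')^{2mn}$ and let $g'\to\infty$. It converges to a nonzero multiple of
$$
\prod_\varphi\det\big(sI-A(\varphi)\big)\prod_{kl}(R_{kl}+sL_{kl}).
$$
By (R1) and Hurwitz's theorem, this limit has no zero with positive real part. The angles obtained for all $m$ are dense, so no $A(\varphi)$ has such an eigenvalue for any real $\varphi$. Hence $K(s,\varphi)=-H(sI-A(\varphi))^{-1}B(\varphi)$ is continuous for $s>0$ and all $\varphi$.

*Step 2: a long ring inherits a violation.* Suppose (10) fails at $s_0>0$. Put $Y(s,\varphi)=sC+g'I+K(s,\varphi)$, with $g'>g$ so close to $g$ that $\sigma^TY(s_0,0)\sigma<0$. Let $Y_{2m}(s)$ be the corresponding real block-circulant matrix.

Write $\xi=\psi\otimes\sigma$, where $\psi\in\mathbb R^{2m}$ is the square wave in (9). Let $\pi_m(\varphi)$ be the squared moduli of the Fourier coefficients of $\psi$, normalised to sum to one. Since $\psi$ has two jumps of height two, Parseval's identity gives
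$$
\sum_\varphi\pi_m(\varphi)\,|1-e^{j\varphi}|^2=\frac4m .
$$
The weights therefore concentrate at $\varphi=0$, and
$$
\frac{\xi^TY_{2m}(s_0)\xi}{2m}=\sum_\varphi\pi_m(\varphi)\,\sigma^TY(s_0,\varphi)\sigma\;\longrightarrow\;\sigma^TY(s_0,0)\sigma<0 .
$$
Fix an $m$ with $\xi^TY_{2m}(s_0)\xi<0$.

*Step 3: choice of the lines.* Give a line the resistance $1/\kappa$ if $\xi$ agrees at its ends, and the resistance $\kappa$ otherwise. Give all lines the same time constant $\tau>0$. Let $\Lambda_1$ and $\Lambda_2$ be the Laplacians of these two sets of lines. The closed-loop nodal admittance is
$$
M(s)=Y_{2m}(s)+\frac{\kappa\Lambda_1+\kappa^{-1}\Lambda_2}{1+\tau s}.
$$
Each term commutes with the shift $c\mapsto c+m$. Each therefore preserves the space $\mathcal U$ of vectors that change sign under this shift. Because the graph is adapted, the kernel of $\Lambda_1$ in $\mathcal U$ is spanned by $\xi$.

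By Proposition 1, we can fix $\kappa$ with $\det M(s_0)|_{\mathcal U}<0$. For large $s$ the capacitances dominate, so this determinant is positive. By Step 1 it is continuous on $(0,\infty)$, and hence it vanishes at some $s_1>s_0$.

A null vector of $M(s_1)$, together with the controller states and line currents that it induces, is a closed-loop eigenvector with eigenvalue $s_1>0$. This contradicts (R1). ∎

### C. A Controller-Independent Inequality

Call an admissible microgrid *elementary* if its loads are affine, $\mathcal G_{\rm P}=\mathcal G_{\rm C}$, and every bus has at most three neighbours.

**Proposition 9** (Sign inequality). *Suppose that a local law is plug-and-play on all elementary microgrids. Take any list of $n$ types and voltages that contains an actuated type, and any $\hat u$ satisfying (5). For power sharing, let the voltages and $\hat u$ be positive. Then every sign vector $\sigma$ satisfies*
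$$
(b^T\sigma)(w^T\sigma)+\zeta n\sum_k(g+d_k)\ge0. \tag{11}
$$

*Proof.* The entries of $b$, $w$ and $D$ are nonnegative. The claim is therefore trivial if $\sigma$ is constant or $w=0$. Otherwise, repeat the list three times. This multiplies the left-hand side of (11) by nine, so we may assume that each sign occurs at least three times.

Arrange the buses with $\sigma_k=1$ in a path $P_1,\dots,P_p$, and the others in a path $Q_1,\dots,Q_q$. Add the four links
$$
\mathcal F=\{(P_p,P_1),\ (Q_q,Q_1),\ (P_p,Q_1),\ (Q_q,P_1)\}.
$$
Use this graph for both $\mathcal G_{\rm P}$ and $\mathcal G_{\rm C}$. Choose affine loads that make the given voltages and $\hat u$ a target. This microgrid is elementary, so the law has a regular equilibrium attaining the target.

The ring $\mathcal G_{2m}$ consists of a cycle of $P$-buses and a cycle of $Q$-buses, with two crossing links between consecutive copies. Its degrees are at most three. We use it also as the electrical graph.

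The set $\{\xi=1\}$ consists of the $P$-buses in the first half and the $Q$-buses in the second half. These are two paths joined by crossing links, and the same holds for $\{\xi=-1\}$. Hence $\mathcal G_{2m}$ is adapted to $\sigma$. For $m\ge2$ each half of the ring is connected, so it is also adapted to $\mathbf 1$. The ring equilibria attain targets of elementary microgrids and thus satisfy (R1). Proposition 8 gives (10) for both $\sigma$ and $\mathbf 1$.

If $\zeta>0$, let $s\downarrow0$ in (10) and apply Proposition 7 to obtain (11). If $\zeta=0$, then $(b^T\mathbf 1)(w^T\mathbf 1)>0$, so (10) for $\mathbf 1$ forces $\chi(s)\to+\infty$. Inequality (10) for $\sigma$ then forces $(b^T\sigma)(w^T\sigma)\ge0$. ∎

**Remark 2** (Mechanism). Let the $Q$-buses be sources and the $P$-buses be a larger number of loads. The sources in each half of the ring communicate mainly with the loads in that half, but they feed the loads in the other half. Each half therefore reacts to an error that only the other half can correct. In a long ring, this imbalance grows faster than consensus removes it.

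## VI. Plug-and-Play Characterisation

### A. Current Sharing

**Theorem 10** (Current sharing). *Under Assumptions 1 and 2, the following are equivalent for current sharing.*

1. *Some local law is plug-and-play.*
2. *Some local law is plug-and-play on all elementary microgrids.*
3. *Inequality (1) holds for some $\lambda>0$.*

*In that case (7) is plug-and-play, and it converges globally whenever a target exists.*

*Proof.* Statement 1 trivially implies 2, and Proposition 5 shows that 3 implies 1.

Assume 2, and let $\mathcal S$ be the set of all points $(a_t,h_t'(v))$. A rational convex combination of points of $\mathcal S\cup-\mathcal S$ has the form $(b^T\sigma,w^T\sigma)/n$, for a list of $n$ types and voltages and a sign vector $\sigma$. We claim that the product of its coordinates is at least $-\zeta g$. This is trivial if the list contains no actuated type, so suppose that it contains one.

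If $\zeta>0$, define $\hat u$ by (5). The claim is then (11).

If $\zeta=0$, the list need not satisfy (5). By Assumption 2, some $h_t$ takes all values near zero. We can therefore append $2r$ identical buses, with $r$ large, so that (5) holds. Give $r$ of them each sign. This leaves $b^T\sigma$ and $w^T\sigma$ unchanged, and (11) again proves the claim.

By continuity, the claim holds on the whole convex hull. Proposition 2 with $\varepsilon=\zeta g$ yields (1). ∎

**Corollary 11** (Smallest leak). *Let there be an actuated type with $a_t=1$ and an unactuated type, and no others. Let both use the same weighting $h$, with $\underline w=\inf h'$ and $\overline w=\sup h'<\infty$. A plug-and-play local law for current sharing exists if and only if*
$$
\zeta g\ \ge\ \frac{\overline w^{\,2}}{4(\overline w+\underline w)} . \tag{12}
$$
*For $h(v)=v-v_{\rm Ref}$, this reads $1/\zeta\le8g$.*

*Proof.* Inequality (1) requires $4\lambda\zeta g\ge\max\{\overline w,\ \lambda-\underline w\}^2$. The right-hand side divided by $\lambda$ decreases up to $\lambda=\overline w+\underline w$ and increases afterwards. ∎

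In this setting, both a leak ($\zeta>0$) and a uniform passivity margin of the loads ($g>0$) are necessary.

### B. Power Sharing

**Theorem 12** (Exact power sharing). *Under Assumptions 1 and 2, the following are equivalent for power sharing with $\zeta=0$.*

1. *Some local law is plug-and-play.*
2. *Some local law is plug-and-play on all elementary microgrids.*
3. *There is a $\lambda>0$ with $h_t(v)=\lambda a_t\ln(v/v_{\rm Ref})$ for all $t$ and all $v>0$.*

*In that case Objective 2 reads*
$$
\prod_{a_k>0}v_k^{\,a_k/\sum_la_l}=v_{\rm Ref},
$$
*and (8) is plug-and-play, with the global convergence stated in Proposition 6.*

*Proof.* By Proposition 6, it suffices to show that 2 implies 3. Repeat the case $\zeta=0$ of the previous proof with any $\hat u>0$ and
$$
\mathcal S=\{(a_t/v,\ h_t'(v)):\ t\text{ a type},\ v>0\}.
$$
Proposition 2 with $\varepsilon=0$ gives $h_t'(v)=\lambda a_t/v$. Integrate from $v_{\rm Ref}$. ∎

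The objectives of [1] combine equal power sharing with a strictly increasing weighting at every bus, including the unactuated ones. By Theorem 12, no plug-and-play local law meets them exactly. In particular, no choice of gains makes the four-stage controller with ideal integrators plug-and-play.

**Remark 3** (Voltage bands). If regularity is required only for targets within an open voltage band around $v_{\rm Ref}$, the same proofs give the conditions of Theorems 10 and 12 within that band.

**Remark 4** (Leaky power sharing). For power sharing with $\zeta>0$ we obtain only a necessary condition. Take one source with $a_k=1$ and three unactuated buses, all with weighting $h$ and voltage $\hat v$, where $\hat u=-h(\hat v)/\zeta>0$. Then (11) gives
$$
h'(\hat v)/\zeta\le8g\hat v+2\hat u/\hat v .
$$
We do not claim that this bound is attained.

### C. Objectives Other Than Averages

The restriction on exact regulation does not depend on the additive form of (5).

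**Proposition 13** (Arbitrary voltage objectives). *Consider an equilibrium of a local law that meets Objective 1, and let $\mathcal F$ be one link on a cycle of $\mathcal G_{\rm C}$. Suppose that this equilibrium and all its ring equilibria satisfy (R1), and satisfy (R2) with only the first equation of (6). If all step-response limits at the original equilibrium satisfy $w^T\tilde v=0$ for some $w\ne0$, then $w$ is a multiple of $b$.*

*Proof.* Proposition 7 gives $K=\chi\,(bw^T+o(1))$ with $|\chi|\to\infty$. Let $K_r$ be the controller admittance on $\mathcal G_r$, and let $b_r=\mathbf 1\otimes b$.

By the rank argument in the proof of Proposition 7, the step-response limits on $\mathcal G_r$ form a hyperplane in the space parametrised by $(\tilde v,\tilde u)$. That proposition therefore applies to $K_r$ as well. Since $K_r(\mathbf 1\otimes x)=\mathbf 1\otimes Kx$, the matrix $K_r$ is unbounded as $s\downarrow0$. Hence $K_r=\chi_r(b_rw_r^T+o(1))$ with $|\chi_r|\to\infty$ and $w_r\ne0$.

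The matrix $K_r$ commutes with the cyclic shift, which fixes $b_r$. Thus $w_r$ is shift invariant, and comparison with $K$ shows that it is a multiple of $\mathbf 1\otimes w$.

Taking one copy of the link in $\mathcal F$, the rings of $\mathcal G_r$ are again rings of $\mathcal G_{\rm C}$. Proposition 8, with complete electrical graphs, therefore bounds $\sigma^TK_r(s)\sigma$ from below as $s\downarrow0$, for every sign vector $\sigma$ on $\mathcal G_r$. It follows that $(b^Tx)(w^Tx)$ cannot take both signs as $x$ ranges over the averages of such $\sigma$ over the $r$ copies. These averages form a grid in $[-1,1]^n$ of spacing $2/r$. If $w$ is not a multiple of $b$, the form is indefinite, which gives a contradiction for large $r$. ∎

For power sharing, $b$ is the gradient of $\sum_k a_k\ln v_k$. Under the hypotheses of Proposition 13, any exactly regulated voltage constraint with nonzero gradient is therefore tangent to a level set of the geometric mean.

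## VII. Example

The networks in Section V must defeat every local law, and they use widely differing line resistances for that purpose. Against a specific design, ordinary component values can suffice.

### A. Setup

We take the four-stage controller and the converters of [1], with the values of its Tables I and II read in SI units and with unit communication weights. The reference is $v_{\rm Ref}=380$ V. The blocks are as follows.

- The weighting function is odd. Its slope is $0.1$ for errors up to $7.5$ V and is nondecreasing in the size of the error.
- On an eigenvector of $\mathcal L$ with eigenvalue $\mu$, each of the two averaging stages has the transfer function
$$
G(s,\mu)=\frac{16s}{s^2+(16+50\mu)s+10^4\mu^2}.
$$
- The PI stage is $P(s)=160+600/(s+\zeta_{\rm c})$. We allow any $\zeta_{\rm c}\in[0,0.08]$, which covers both the ideal and the leaky tuning.
- The linearised power-controlled converter satisfies $\tilde i=T_p\tilde p^*-T_v\tilde v$, where $p^*$ is the power setpoint, $c(s)=90+90/s$, $L=1.8$ mH and
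$$
T_p=\frac{c}{sL+8.2+c\hat v},\qquad T_v=\frac{c\,\hat i+1}{sL+8.2+c\hat v}.
$$

Label the buses by $\mathbb Z_{150}$, and let bus $k$ communicate with $k\pm1$. The multiples of three are actuated. Each actuated bus $k$ feeds the buses $k+74$ and $k+76$ through 1 km lines of resistance $0.1\,\Omega$ and impedance $Z_1(s)$. It is tied to bus $k+3$ by a 10 km line of resistance $1\,\Omega$ and impedance $Z_2(s)$. Every bus has the capacitance $C_0=2.2$ mF and a resistive load $g_0=0.05$ S. These lines and loads meet the worst-case indices used in [1].

### B. Results

Consider a steady state in which all sources have the voltage $\hat v$. The load buses then have the voltage $\hat v/1.005$, and $\hat i/\hat v=0.05\,(1+2/1.005)<0.1496$. Equation (5) holds with $\zeta=\zeta_{\rm c}/(600+160\zeta_{\rm c})\le1/7660$. Its left-hand side changes sign between $\hat v=350$ V and $\hat v=382$ V, so an equilibrium exists in this range.

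At this equilibrium, the error $v_{\rm Ref}-\hat v_k$ is positive at the load buses and is smaller by less than 2 V at the sources. The weighting slopes at the sources and loads therefore satisfy $0.1\le w_{\rm s}\le w_{\rm L}$.

Put $\theta=2\pi/150$ and $\theta_r=\theta+2\pi r/3$. We look for a mode with $\tilde v_k=e^{st+j\theta k}$ at the sources. Each load bus then has $\beta=1/(1+Z_1(g_0+sC_0))$ times the voltage of its source. The source pattern, extended by zero, equals $\frac13\sum_{r=0}^2e^{j\theta_rk}$, and $e^{75j\theta_r}=-1$. The current balance at every source thus reduces to $F(s)=0$, where
$$
\begin{aligned}
F(s)={}&(g_0+sC_0)(1+2\beta)+\frac{2-2\cos3\theta}{Z_2}+T_v\\
&+\frac{T_pP}{3}\sum_{r=0}^2G(s,2-2\cos\theta_r)^2\,\big(w_{\rm s}-2\beta w_{\rm L}\cos\theta_r\big).
\end{aligned}
$$
No block has a pole on $(0,\infty)$. The function $F$ is real and continuous there, and it tends to $+\infty$ as $s\to\infty$.

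At $s=0.02$, the first three terms are below $0.150$, $0.016$ and $0.150$. For $r=0$ we have $G^2>0.822$ and $2\beta\cos\theta>1.988$. For $r=1,2$ we have $0<G<10^{-5}$. One third of the sum is therefore below $-0.27\,w_{\rm L}\le-0.027$. Since $P\ge6160$ and $T_p>1/383$,
$$
F(0.02)<0.316-\frac{6160\cdot0.027}{383}<-0.11 .
$$
The closed loop hence has a real eigenvalue greater than $0.02\ {\rm s}^{-1}$ for every $\zeta_{\rm c}\in[0,0.08]$.

This is compatible with the ten-bus simulations in [1]. It shows, however, that the leaky tuning, read as above, does not have the topology-independent stability stated for it there.

## VIII. Conclusion

We characterised the weighted voltage objectives that anonymous local laws can regulate in a plug-and-play manner, for current sharing with any leak and for power sharing without leak. Exact regulation fixes the voltage weights completely and excludes the unactuated buses. For current sharing, including them costs a leak whose minimum is given by (1). Within these limits, passivity-based controllers converge globally on every admissible network with a target.

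The sharp leak for power sharing remains open. So does the corresponding characterisation for laws that have more information, such as line-current measurements or a designated leader.
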